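\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Reff}{R_{\rm eff}}
\newcommand{\Rave}{R_{\rm ave}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Average resistance of toroidal graphs\\ with unequal sides and growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The average effective resistance of a toroidal grid depends on its size, its shape and its dimension $d$. We let the three vary together, assuming only that $d\ge2$ and that every side has length at least three. We find an asymptotically exact formula that holds along every sequence of such grids whose size diverges. For $d\ge3$ we also determine the difference between the average resistance and the resistance to infinity $\gamma(d)$ of the lattice $\Z^d$, with a relative error $O(1/d)$ that is uniform in the side lengths. Finally, we show that this difference is positive for all side lengths if and only if $d\ge11$. Hence, from dimension eleven on, $\gamma(d)$ is the best lower bound on the average resistance of these grids.
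\end{abstract}

\section{Introduction}\label{sec:intro}

The effective resistance of a graph, averaged over all pairs of nodes, measures how well the graph is connected. On a regular graph it is proportional to the mean hitting time of the random walk~\cite{AF,RFFnote}. In network systems, it gives the error of estimation from relative measurements~\cite{BH} and the sensitivity of consensus algorithms to noise~\cite{BJMP}. Toroidal grids are the standard family on which to test how geometry affects this quantity.

\subsection*{Effective resistance and graph dimension}

Let $T_{M^d}$ be the toroidal grid with $d$ sides of length $M$. The main theorem of Rossi, Frasca and Fagnani~\cite{RFF} states that%
\footnote{We write $f\sim g$ if $f/g\to1$, $f=O(g)$ if $|f|\le Cg$, and $f=\Theta(g)$ if $g/C\le f\le Cg$. The letter $C$ denotes a positive absolute constant, which may change at each occurrence. Constants that may depend on the dimension are written $C_d$.}
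\begin{equation}\label{eq:RFF}
\Rave(T_{M^2})\sim\frac{\log M}{2\pi}\quad(M\to\infty),\qquad
\lim_{M\to\infty}\Rave(T_{M^d})=\Theta\Big(\frac1d\Big)\quad(d\to\infty).
\end{equation}
They conjectured that the order $1/d$ persists for fixed $M$, and later observed~\cite{RFFnote} that this follows from a theorem of Chandra, Raghavan, Ruzzo, Smolensky and Tiwari~\cite{CRRST}. For fixed $d\ge3$, the limit in~\eqref{eq:RFF} is the resistance $\gamma(d)$ between a node of $\Z^d$ and infinity~\cite[Prop.~13.8]{AF}, whose expansion in powers of $1/d$ is classical~\cite{Mon}. Friedli and Karlsson~\cite{FK}, building on~\cite{CJK}, found the next term as the size diverges, when the dimension and the ratios between the sides are fixed.

\subsection*{Effective resistance and graph shape}

Less is known when the sides grow at different rates. The paper~\cite{RFF} treats several regimes in dimension two. Dembo, Ding, Miller and Peres~\cite{DDMP} obtain sharp resistance estimates on three-dimensional tori with sides $n$, $n$ and $\alpha\log n$. Saloff-Coste and Wang~\cite{SW} estimate hitting times on rectangular tori of fixed dimension up to constant factors. Tessera and Tointon~\cite{TT} bound the maximal resistance of any finite vertex-transitive graph in terms of degree, diameter and size, without sharp constants. Recently, Zhang~\cite{Zhang} proved that balancing the sides at fixed size and dimension reduces the total effective resistance.

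Here we replace both statements in~\eqref{eq:RFF} by one asymptotically exact formula. It holds for all grids with $d\ge2$ and sides of length at least three, with no relation imposed between the sides and the dimension. In high dimension we go beyond the leading order and identify $\Rave-\gamma(d)$ up to a factor $1+O(1/d)$, however small this difference may be. Lastly, for $d\ge11$ we improve the lower bound $1/(4d)$ of~\cite{RFF} to the optimal bound $\gamma(d)$, and we show that the latter fails for $3\le d\le10$. This threshold reflects a change of sign of the Epstein zeta function of $\Z^d$. Such changes of sign are known for continuous tori~\cite{LT}; our contribution is an inequality that holds on every finite grid.

\subsection*{Paper structure}

Section~\ref{sec:prbm} contains the definitions and the statements. Section~\ref{sec:proofs} proves them by means of heat kernels, and Section~\ref{sec:concl} lists some questions that remain open.

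\section{Problem statement and main results}\label{sec:prbm}

Let $G=(V,E)$ be a connected graph with $N$ nodes, whose edges are unit resistors, and let $\Reff(u,v)$ be the effective resistance between $u$ and $v$. With the normalization of~\cite{RFF},
$$\Rave(G)=\frac1{2N^2}\sum_{u,v\in V}\Reff(u,v).$$

\subsection{Toroidal $d$-dimensional grids}

The grid $T=T_{M_1,\dots,M_d}$ is the Cartesian product of cycles of lengths $M_1,\dots,M_d$. Throughout the paper,
$$3\le M_1\le\dots\le M_d,\qquad N=M_1\cdots M_d,\qquad K=M_1\cdots M_{d-2}.$$
Our results involve three quantities. The first accounts for the two longest sides:
\begin{equation}\label{eq:Phi}
\Phi=\frac1K\left(\frac1{12}\frac{M_d}{M_{d-1}}+\frac1{2\pi}\log\frac{M_{d-1}}{M_{d-2}}\right).
\end{equation}
The second is local: $\Lambda$ is the effective resistance between a node and infinity in the grid $\Z_{M_1}\times\dots\times\Z_{M_{d-3}}\times\Z^3$. When $d=2$, we set $K=M_0=1$ and $\Lambda=0$.

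The third accounts for walks that wind once around the torus. For $d\ge3$, the Green function of $\Z^d$ along an axis is
$$G_d(M)=\int_{[0,1]^d}\frac{\cos(2\pi Mx_1)}{2d-2\sum_{i=1}^d\cos(2\pi x_i)}\ud\mathbf x>0,\qquad M=0,1,2,\dots,$$
and we set
$$\gamma(d)=G_d(0),\qquad W=2\sum_{i=1}^dG_d(M_i).$$

\subsection{Asymptotic results}

\begin{theorem}[Asymptotics]\label{thm:asymp}
Along every sequence of toroidal grids with $d\ge2$, $M_1\ge3$ and $N\to\infty$, whether $d$ is bounded or not,
\begin{equation}\label{eq:main}
\Rave(T)\sim\Lambda+\Phi .
\end{equation}
If $d\ge3$ and $d+M_1\to\infty$, then $\Lambda\sim\gamma(d)$. Moreover, uniformly in the side lengths,
\begin{equation}\label{eq:highd}
\Rave(T)=\frac1{2d}+\frac1{4d^2}+\Phi+O\Big(\frac1{d^3}\Big),
\end{equation}
and for every fixed $M\ge3$,
\begin{equation}\label{eq:fixedM}
\Rave(T_{M^d})-\gamma(d)\sim(2d)^{-M}\qquad\text{as }d\to\infty .
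\end{equation}
\end{theorem}

Both relations in~\eqref{eq:RFF} are special cases. By~\eqref{eq:fixedM} with $M=3$ and $M=4$, no term depending only on $d$ can reduce the order of the error in~\eqref{eq:highd}. The following cases show how the terms compete.
\begin{enumerate}
\item If $d=2$ and $M_2/M_1\sim\alpha\log M_1$ with $\alpha>0$, then $\Rave\sim(\frac1{2\pi}+\frac\alpha{12})\log M_1$. The upper and lower bounds of~\cite{RFF} do not match in this regime.
\item If $d=3$, then $\Rave\sim\gamma(3)+\Phi$ for every shape. For $M_2=M_3=n$ and $M_1\sim\alpha\log n$, the limit is $\gamma(3)+\frac1{2\pi\alpha}$, in agreement with~\cite{DDMP}.
\item If $d\to\infty$, then $\Rave$ has order $1/d$ exactly when $d\,\Phi$ is bounded, and $\Rave\sim1/(2d)$ exactly when $d\,\Phi\to0$. The latter always holds for equal sides, as the simulations in~\cite{RFF} suggest.
\end{enumerate}

\subsection{Estimates for finite toroidal grids}

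Theorem~\ref{thm:asymp} rests on two estimates. The first is suited to bounded dimension.

\begin{theorem}[Fixed dimension]\label{thm:fixed}
For every $d\ge2$ there is a constant $C_d$ such that, whenever $M_1\ge3$,
$$|\Rave(T)-\Lambda-\Phi|\le\frac{C_d}{K}.$$
\end{theorem}

In the second, the constant depends on neither the dimension nor the sides.

\begin{theorem}[Growing dimension]\label{thm:growing}
There is an absolute constant $C$ such that, whenever $d\ge3$ and $M_1\ge3$,
$$|\Rave(T)-\gamma(d)-\Phi-W|\le\frac Cd\,W .$$
\end{theorem}

It follows that $\Rave(T)>\gamma(d)$ for all side lengths once $d$ is large enough. Our last result finds the dimension at which this begins.

\begin{theorem}[Critical dimension]\label{thm:critical}
If $d\ge11$ and $M_1\ge3$, then
\begin{equation}\label{eq:lower}
\Rave(T)>\gamma(d)+\frac{N^{2/d-1}}{400},
\end{equation}
and $\Rave(T)-\gamma(d)=\Theta(\Phi+W)$ with absolute constants. If $3\le d\le10$, then $\Rave(T_{M^d})<\gamma(d)$ for all sufficiently large $M$.
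\end{theorem}

Recall that $\Rave(T_{M^d})\to\gamma(d)$ as $M\to\infty$. For $d\ge3$, therefore, $\gamma(d)$ is the infimum of $\Rave$ over the $d$-dimensional grids if and only if $d\ge11$.

\section{Resistance and heat kernels}\label{sec:proofs}

As in~\cite{CJK,FK}, we express spectral sums through the modified Bessel functions $I_\nu$. For real $\nu$ and real $M\ge3$, let
$$q_\nu(t)=e^{-2t}I_{|\nu|}(2t),\qquad q=q_0,\qquad\rho_\nu=\frac{q_\nu}q,\qquad p_M=\sum_{k\in\Z}q_{kM}.$$
Let $X_t$ be the random walk on $\Z$ that starts at $0$ and jumps to each neighbor at rate one. For integer $j$ we have $q_j(t)=\mathbb P(X_t=j)$. For integer $M$, then, $p_M$ is the return probability on the cycle, and
\begin{equation}\label{eq:spectral}
p_M(t)=\frac1M\sum_{k=0}^{M-1}e^{-4t\sin^2(\pi k/M)},\qquad q(t)=\int_0^1e^{-4t\sin^2(\pi x)}\ud x .
\end{equation}
Both functions decrease strictly in $t$. Since $N\Rave$ is the sum of the reciprocals of the nonzero Laplacian eigenvalues (see~\cite{RFF}), we have
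\begin{equation}\label{eq:heat}
\Rave(T)=\int_0^\infty\Big(\prod_{i=1}^dp_{M_i}-\frac1N\Big)\ud t .
\end{equation}
Likewise, for $d\ge3$,
$$G_d(M)=\int_0^\infty q_Mq^{d-1}\ud t,\qquad\Lambda=\int_0^\infty q^3\prod_{i=1}^{d-3}p_{M_i}\ud t .$$

\subsection{Bounds for the cycle}

Let $\theta(x)=\sum_{k\in\Z}e^{-\pi k^2x}$, so that $\theta(x)=x^{-1/2}\theta(1/x)$. The Hartman--Watson theorem~\cite{HW,Yor} says that for every $t>0$ there is a positive random variable $A_t$ such that $\rho_\nu(t)=\E\,e^{-\pi\nu^2A_t}$ for all real $\nu$. It gives the representation used by Zhang~\cite{Zhang},
\begin{equation}\label{eq:HW}
p_M(t)=q(t)\,\E\,\theta(M^2A_t).
\end{equation}
Thus $q_\nu$ decreases in $|\nu|$ and $p_M$ decreases in $M$. By the functional equation of $\theta$, the product $Mp_M$ increases in $M$. We use these three facts without further mention.

\begin{lemma}\label{lem:cycle}
Let $M\ge3$ be an integer, $t>0$ and $s=\sqrt{1+t}$. Then
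\begin{enumerate}
\item[(i)] $q=\Theta(1/s)$, and $q^2=\frac1{4\pi t}+O(t^{-2})$ for $t\ge1$;
\item[(ii)] $0\le p_M-1/M\le Cs^{-1}e^{-8t/M^2}$;
\item[(iii)] $0\le p_M-q\le CM^{-1}\min\{t^3,e^{-M/(2s)}\}$;
\item[(iv)] $p_M\le2^{-\min\{t,1\}}$;
\item[(v)] $p_M^k\,(p_M-q)\le C_kM^{-k-1}$ for every $k\ge1$, with $C_k$ depending only on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from the expansion of $I_0$ at infinity.

For (ii), note that $4\sin^2(\pi k/M)\ge16/M^2$ for $0<k<M$. Hence $p_M(t)-1/M\le e^{-8t/M^2}(p_M(t/2)-1/M)$. The last factor is at most $q(t/2)$, because the integrand in~\eqref{eq:spectral} decreases on $[0,1/2]$ and is symmetric about $1/2$.

For (iii), the intervals $(kM-M/3,kM]$ with $k\ge1$ are disjoint and each contains at least $M/3$ integers. Therefore
$$p_M-q\le\frac3M\,\mathbb P(|X_t|>2M/3).$$
This event requires at least three jumps, so its probability is at most $(2t)^3/6$. The other bound follows from Markov's inequality and $\E e^{X_t/s}=e^{2t(\cosh(1/s)-1)}\le e^2$.

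For (iv), $p_3=(1+2e^{-3t})/3$ is decreasing and log-convex, with $p_3(0)=1$ and $p_3(1)<1/2$.

Finally, (ii) and (iii) give $M^{k+1}p_M^k(p_M-q)\le C(1+Cz)^ke^{-z/2}$ with $z=M/s$, which proves (v).
\end{proof}

\subsection{Bounds in fixed dimension}

We first extract $\Phi$ in dimensions two and three.

\begin{lemma}\label{lem:low}
Let $1\le a\le b\le c$ be integers with $b\ge3$, and let $\varphi=\frac c{12b}+\frac1{2\pi}\log\frac ba$. Then
\begin{equation}\label{eq:two}
\int_{a^2}^\infty\Big(p_bp_c-\frac1{bc}\Big)\ud t=\varphi+O(1).
\end{equation}
If also $a\ge3$, then
\begin{equation}\label{eq:three}
\int_0^\infty\Big(p_ap_bp_c-\frac1{abc}-q^3\Big)\ud t=\frac{\varphi+O(1)}a .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cycle}(v), $0\le p_bp_c-q^2\le p_b^2-q^2\le Cb^{-2}$. By (i), the interval $[a^2,b^2]$ thus contributes $\frac1{2\pi}\log\frac ba+O(1)$ to~\eqref{eq:two}. For $t\ge b^2$ we write
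$$p_bp_c-\frac1{bc}=\Big(p_b-\frac1b\Big)p_c+\frac1b\Big(p_c-\frac1c\Big).$$
By (ii), the first term is at most $Cb^{-2}e^{-8t/b^2}$, so it contributes $O(1)$. The second contributes $\frac c{12b}+O(1)$, because
$$\int_0^\infty\Big(p_c-\frac1c\Big)\ud t=\Rave(T_c)=\frac{c^2-1}{12c},\qquad\int_0^{b^2}\Big(p_c-\frac1c\Big)\ud t=O(b).$$
This proves~\eqref{eq:two}.

On $[0,a^2]$, the integrand of~\eqref{eq:three} is $O(a^{-3})$ by (v). On $[a^2,\infty)$ we write it as
$$\frac1a\Big(p_bp_c-\frac1{bc}\Big)+\Big(p_a-\frac1a\Big)p_bp_c-q^3 .$$
The last two terms are $O(a^{-3}e^{-8t/a^2})$ and $O(t^{-3/2})$, so each contributes $O(1/a)$. The first is covered by~\eqref{eq:two}.
\end{proof}

For $d\ge3$, we set from now on $(a,b,c)=(M_{d-2},M_{d-1},M_d)$ and
$$P=\prod_{i=1}^{d-3}p_{M_i},\qquad L=\prod_{i=1}^{d-3}M_i=\frac Ka,\qquad D=p_ap_bp_c-q^3 .$$
By Lemma~\ref{lem:cycle}(v),
\begin{equation}\label{eq:D}
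0\le D\le3p_a^2(p_a-q)\le Ca^{-3}.
\end{equation}
Define
\begin{equation}\label{eq:H}
H=\prod_{i=1}^dp_{M_i}-\frac DL=Pq^3+\Big(P-\frac1L\Big)D .
\end{equation}
The integrand of~\eqref{eq:heat} equals $H+L^{-1}(D-\frac1{abc})$. Hence~\eqref{eq:three} gives, with an absolute constant,
\begin{equation}\label{eq:reduction}
\Rave(T)=\int_0^\infty H\ud t+\Phi+O\Big(\frac1K\Big).
\end{equation}

\medskip\noindent
{\it Proof of Theorem~\ref{thm:fixed}:}
For $d=2$, apply~\eqref{eq:two} with $a=1$; the interval $[0,1]$ contributes at most $1$ to~\eqref{eq:heat}.

For $d\ge3$, by~\eqref{eq:H} and~\eqref{eq:reduction} it is enough to bound the integral of $(P-1/L)D$. Since $M_ip_{M_i}\le ap_a$ for $i\le d-3$,
$$0\le\Big(P-\frac1L\Big)D\le\frac{(ap_a)^{d-3}-1}L\,D\le\frac{C_d}{La^3}\,e^{-8t/a^2}.$$
The last step uses~\eqref{eq:D}, together with Lemma~\ref{lem:cycle}(v) when $t\le a^2$ and Lemma~\ref{lem:cycle}(ii) when $t\ge a^2$. The integral is therefore at most $C_d/(La)=C_d/K$.
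\hfill$\square$

\subsection{Bounds in growing dimension}

The error allowed in Theorem~\ref{thm:growing} is a fraction of $W$, whose size varies greatly with $d$ and $M_1$. We avoid computing $W$ by splitting the integrals at a time defined implicitly through $\rho_{M_1}$. This requires the following properties.

\begin{lemma}\label{lem:ratio}
Let $m\ge3$ be an integer. Then $\rho_m(t)$ increases strictly from $0$ to $1$ as $t$ goes from $0$ to $\infty$. Moreover,
$$\rho_{km}\le\rho_m^k\quad(k=1,2,\dots),\qquad\rho_m(t/2)\ge\rho_m(t)^4/C .$$
\end{lemma}

\begin{proof}
Bessel's equation gives $(r(I_m'I_0-I_mI_0'))'=m^2I_mI_0/r>0$. The differentiated expression vanishes at $r=0$, so $I_m/I_0$ is increasing. Its limits are standard.

The sequence $(q_j)_{j\in\Z}$ is log-concave, being the convolution of a Poisson law with its reflection. This yields $\rho_{km}\le\rho_m^k$.

Since $\max\{j,m-j\}\ge m/2$ for every $j$,
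$$q_m(t)=\sum_{j\in\Z}q_j(t/2)\,q_{m-j}(t/2)\le2q_{m/2}(t/2).$$
By Lemma~\ref{lem:cycle}(i), it follows that $\rho_{m/2}(t/2)\ge\rho_m(t)/C$. Finally, $\rho_m\ge\rho_{m/2}^4$ by Jensen's inequality in the Hartman--Watson representation.
\end{proof}

\noindent
{\it Proof of Theorem~\ref{thm:growing}:}
Let $m=M_1$, and define $t_0$ and $h$ by
$$\rho_m(t_0)=d^{-2},\qquad h=q(t_0).$$

We begin with the times $t\le t_0$. Put $x_i=p_{M_i}/q-1$. Lemma~\ref{lem:ratio} gives
$$2\rho_{M_i}\le x_i\le\frac{2\rho_{M_i}}{1-d^{-2}}\le\frac3{d^2}.$$
In particular $\sum_ix_i\le3/d$, and so $\prod_i(1+x_i)-1=(1+O(1/d))\,2\sum_i\rho_{M_i}$. Multiplying by $q^d$ and integrating, we obtain
\begin{equation}\label{eq:early}
\int_0^{t_0}\Big(\prod_ip_{M_i}-q^d\Big)\ud t=W_0+O\Big(\frac Wd\Big),\qquad W_0=2\sum_i\int_0^{t_0}q_{M_i}q^{d-1}\ud t .
\end{equation}

Next, we show that all the other terms are $O(d\,h^{d-2})$. The numbers $1/M_i$, and the values $p_{M_i}(t)$ for $t\ge t_0$, are at most $p_m(t_0)\le(1+3d^{-2})h$. A product of $k\le d$ of them is therefore at most $e\,h^k$. Also, $t_0\le Ch^{-2}$ and $\int_{t_0}^\infty q^3\ud t\le Ch$ by Lemma~\ref{lem:cycle}(i). Together with~\eqref{eq:D}, these facts show that each of
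$$\frac1K,\qquad\int_0^{t_0}\frac DL\ud t,\qquad\int_{t_0}^\infty Pq^3\ud t,\qquad\int_{t_0}^\infty q^d\ud t$$
is at most $Ch^{d-2}$. Consequently,
$$0\le W-W_0\le2d\int_{t_0}^\infty q^d\ud t\le Cd\,h^{d-2}.$$
The difference $P-1/L$ vanishes if $d=3$. If $d\ge4$ and $t\ge t_0$, telescoping and Lemma~\ref{lem:cycle}(ii) give
$$P-\frac1L\le p_m^{d-4}\sum_{i=1}^{d-3}\Big(p_{M_i}-\frac1{M_i}\Big)\le Cd\,h^{d-4}\,t^{-1/2}e^{-8t/a^2}.$$
By~\eqref{eq:D}, then,
$$\int_{t_0}^\infty\Big(P-\frac1L\Big)D\ud t\le Cd\,h^{d-4}a^{-2}\le Cd\,h^{d-2}.$$
We insert these bounds and~\eqref{eq:early} in~\eqref{eq:reduction}, using the first form of $H$ in~\eqref{eq:H} before $t_0$ and the second after $t_0$. The result is
\begin{equation}\label{eq:almost}
\Rave(T)=\gamma(d)+\Phi+W+O\Big(\frac Wd+d\,h^{d-2}\Big).
\end{equation}

It remains to compare $h^{d-2}$ with $W$. Restricting the integral for $G_d(m)$ to $[t_0/2,3t_0/4]$ and using Lemma~\ref{lem:ratio}, we find
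\begin{equation}\label{eq:Wlower}
W\ge\frac{t_0}2\,\rho_m(t_0/2)\,q(3t_0/4)^d\ge\frac{t_0}{Cd^8}\,q(3t_0/4)^d .
\end{equation}
If $t_0\le1$, then $d^{-2}=\rho_m(t_0)\le Ct_0^3$ by Lemma~\ref{lem:cycle}(i) and (iii). In every case, therefore,
$$\min\{t_0,1\}\ge\frac{d^{-2/3}}C,\qquad t_0\ge\frac{1+t_0}2\min\{t_0,1\}\ge\frac{d^{-2/3}h^{-2}}C .$$
The function $\log(q(3t/4)/q(t))$ is continuous and positive for $t>0$. It is asymptotic to $t/2$ at zero and tends to $\frac12\log\frac43$ at infinity, so it is at least $\min\{t,1\}/C$. Now~\eqref{eq:Wlower} gives
$$W\ge C^{-1}d^{-9}\exp\big(d^{1/3}/C\big)\,h^{d-2}.$$
The exponential dominates every power of $d$. Hence $d\,h^{d-2}\le CW/d$, and~\eqref{eq:almost} proves the theorem.
\hfill$\square$

\medskip\noindent
{\it Proof of Theorem~\ref{thm:asymp}:}
For $d\ge3$ we have $\Lambda\ge\gamma(d)\ge1/(2d)$, because $q\ge e^{-2t}$. If $d=3$, then $\Lambda=\gamma(3)$ and $W\le6\gamma(3)$. If $d\ge4$, Lemma~\ref{lem:cycle}(iii) and (iv) give
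\begin{align}
\max\{W,\Lambda-\gamma(d)\}&\le d\int_0^\infty(p_{M_1}-q)\,p_{M_1}^{d-4}q^3\ud t\nonumber\\
&\le\frac{Cd}{M_1}\Big(\int_0^1t^32^{-dt}\ud t+2^{-d}\Big)\le\frac C{d^3M_1}.\label{eq:small}
\end{align}
This proves that $\Lambda\sim\gamma(d)$ when $d+M_1\to\infty$.

To prove~\eqref{eq:main}, we may pass to a subsequence on which one of three cases occurs.
\begin{itemize}
\item If $d\to\infty$, then $\Rave-\Lambda-\Phi=O(d^{-3})=o(\Lambda)$ by Theorem~\ref{thm:growing} and~\eqref{eq:small}.
\item If $d$ is constant and $K\to\infty$, then $d\ge3$ and the error in Theorem~\ref{thm:fixed} is $o(\Lambda)$.
\item If $d$ and $K$ are constant, then $M_{d-1}M_d\to\infty$ while $M_{d-2}$ is bounded. Thus $K\Phi\to\infty$, and the error in Theorem~\ref{thm:fixed} is $o(\Phi)$.
\end{itemize}

By Lemma~\ref{lem:cycle}(iv), the times $t\ge1$ contribute $O(2^{-d})$ to $\gamma(d)$ and to $G_d(M)$. For $t\le1$, the inequalities $1+t^2\le I_0(2t)\le e^{t^2}$ give
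$$q^d=e^{-2dt}(1+dt^2)+O(d^2t^4e^{-dt}).$$
We recover the known expansion $\gamma(d)=\frac1{2d}+\frac1{4d^2}+O(d^{-3})$. Then~\eqref{eq:highd} follows from Theorem~\ref{thm:growing} and~\eqref{eq:small}, or from Theorem~\ref{thm:fixed} when $d\le3$.

Finally, fix $M$. As $t\to0$ we have $q_M(t)\sim t^M/M!$ and $q(t)=1-2t+O(t^2)$. The substitution $t=y/(2d)$ and dominated convergence, justified by Lemma~\ref{lem:cycle}(iv), give $G_d(M)\sim(2d)^{-M-1}$. For $T_{M^d}$ we thus have $W\sim(2d)^{-M}$, while $\Phi=M^{2-d}/12=o(W)$. Theorem~\ref{thm:growing} now yields~\eqref{eq:fixedM}.
\hfill$\square$

\subsection{Cycles of real length}

For Theorem~\ref{thm:critical} we replace the sides by their geometric mean, which need not be an integer. The first lemma justifies this step. It is due to Zhang~\cite{Zhang}, and we include the short argument for completeness.

\begin{lemma}\label{lem:balance}
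If $M=N^{1/d}$, then $\prod_ip_{M_i}\ge p_M^d$.
\end{lemma}

\begin{proof}
Let $f(x)=\log\theta(e^x)$. By the functional equation, $f''$ is even. For $x\ge0$, draw $k\in\Z$ with probability proportional to $\exp(-\pi k^2e^x)$ and set $Y=\pi k^2e^x$. Then $f''=\E Y^2-\E Y-(\E Y)^2$. This is positive, because $\E Y^2\ge\pi\,\E Y$ and $\E Y\le\sum_k\pi k^2e^{-\pi k^2}<1$. Mixtures of log-convex functions are log-convex, so~\eqref{eq:HW} shows that $\log p_M$ is convex in $\log M$.
\end{proof}

The next bound is immediate from~\eqref{eq:spectral} for integer $M$. For real $M$ we use a summation familiar from the heat kernel of a wedge~\cite{Car}.

\begin{lemma}\label{lem:real}
For every real $M\ge3$, we have $Mp_M(t)\ge1+2e^{-4t\sin^2(\pi/M)}$.
\end{lemma}

\begin{proof}
Assume that $M$ is not an integer. Schl\"afli's formula~\cite[Eq.~10.32.4]{DLMF} reads
$$I_\nu(r)=\frac1\pi\int_0^\pi e^{r\cos\phi}\cos(\nu\phi)\ud\phi-\frac{\sin\pi\nu}\pi\int_0^\infty e^{-r\cosh y-\nu y}\ud y .$$
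Take $\nu=|k|M$, multiply by $z^{|k|}$, sum over $k\in\Z$ and let $z\uparrow1$. The sum in the first integral is the Poisson kernel at $M\phi$. The sum in the second is geometric, and it stays bounded because $\cos\pi M\ne1$. We obtain
$$Mp_M(t)=\sum_{|j|<M/2}e^{-4t\sin^2(\pi j/M)}-\frac M\pi\int_0^\infty\frac{e^{-2t(1+\cosh y)}\sin\pi M}{\cosh My-\cos\pi M}\ud y .$$
If $3<M<4$, then $\sin\pi M<0$ and the claim follows. For $M>4$, recall that $\int_0^\infty\frac{\sin\alpha}{\cosh y-\cos\alpha}\ud y=\pi-\alpha$ when $0<\alpha<2\pi$. The last term is thus at most $e^{-4t}$ in absolute value, and the summands $j=\pm2$ compensate for it.
\end{proof}

We also need an explicit comparison between $q_\nu$ and the Gaussian kernel.

\begin{lemma}\label{lem:bessel}
Let $\kappa_\nu(r)=\sqrt{2\pi r}\,e^{-r}I_\nu(r)$. Then
\begin{enumerate}
\item[(a)] $\kappa_0(r)\ge1$ for $r\ge1/3$;
\item[(b)] $\kappa_\nu(r)\ge e^{-1/36}e^{-\nu^2/(2r)}$ for $\nu\ge3$ and $0<r\le\nu^2/6$;
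\item[(c)] $\kappa_0(r)\le1+1/(4r)$ for $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu\ge0$ we use the standard Liouville--Green variables
$$\xi=\sqrt{\nu^2+r^2}-\nu\arsinh\frac\nu r,\qquad f=\sqrt{2\pi}\,(\nu^2+r^2)^{1/4}e^{-\xi}I_\nu(r).$$
Here $\ud\xi/\ud r=\sqrt{\nu^2+r^2}/r$, and $f\to1$ as $r\to\infty$. Bessel's equation becomes
$$\big(e^{2\xi}f_\xi\big)_\xi=\frac{r^2(4\nu^2-r^2)}{4(\nu^2+r^2)^3}\,e^{2\xi}f .$$
If $\nu=0$, then $e^{2\xi}f_\xi$ is decreasing. If $\nu>0$, then $f$ is smooth in $r$ at zero, so $e^{2\xi}f_\xi$ starts from zero, increases until $r=2\nu$, and decreases afterwards. In both cases $f_\xi$ can change sign only from positive to negative. On any interval, therefore, $f$ is bounded below by the smaller of its two endpoint values.

For $\nu=0$ we have $f=\kappa_0$ and $\kappa_0(1/3)\ge\sqrt{2\pi/3}\,e^{-1/3}>1$. This proves (a).

For $\nu\ge3$, Stirling's inequality shows that the value of $f$ at $r=0$ is
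$$\frac{\sqrt{2\pi\nu}\,(\nu/e)^\nu}{\Gamma(\nu+1)}\ge e^{-1/(12\nu)}\ge e^{-1/36}.$$
Hence $f\ge e^{-1/36}$ everywhere. With $x=\nu/r$,
$$\log\kappa_\nu+\frac{\nu^2}{2r}=\log f+rJ(x)-\frac14\log(1+x^2),$$
where $J(x)=\frac{x^2}2-1+\sqrt{1+x^2}-x\arsinh x$. We have $J(0)=J'(0)=0$ and $J''(y)=1-(1+y^2)^{-1/2}\ge y^2/(2+\frac32y^2)$. The weight $(x-y)y^2$ on $[0,x]$ has mass $x^4/12$, and the mean of $y^2$ under it is $2x^2/5$. By Jensen's inequality,
$$J(x)\ge\int_0^x\frac{(x-y)y^2}{2+\frac32y^2}\ud y\ge\frac{x^4}{24(1+0.3x^2)}.$$
Moreover, $\log(1+x^2)\le x^2/\sqrt{1+x^2}$ and $rx^2=\nu^2/r=\nu x\ge\max\{6,3x\}$. So (b) reduces to
$$\max\{1,x/2\}\sqrt{1+x^2}\ge1+0.3x^2 .$$
After squaring, this reads $0.09x^2\le0.4$ for $x\le2$, and $0.16x^4-0.35x^2\ge1$ for $x\ge2$. Both inequalities hold.

For (c), let $y=e^r\kappa_0$ and $z=e^r(1+\frac1{4r})$. Since $y''=(1-\frac1{4r^2})y$,
$$(y'z-yz')'=y\,e^r\,\frac{4r-9}{16r^3}.$$
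Thus $y'z-yz'$ is smallest at $r=9/4$, where
$$\frac{y'}y-\frac{z'}z=\frac{I_1(9/4)}{I_0(9/4)}-\frac{11}{15}.$$
The power series give $I_1(9/4)>2.003$ and $I_0(9/4)<2.728$, so this number is positive. Hence $y/z$ increases to its limit $1$.
\end{proof}

\subsection{Analysis of the critical dimension}

\noindent
{\it Proof of Theorem~\ref{thm:critical}:}
Let $d\ge11$ and $M=N^{1/d}\ge3$. Set $u=Mp_M$, $v=Mq$ and $\tau=4\pi t/M^2$. We have $u\ge v$, and $u\ge1$ by Lemma~\ref{lem:real}. It follows that $u^d-v^d\ge u^{11}-v^{11}$. By~\eqref{eq:heat} and Lemma~\ref{lem:balance},
\begin{equation}\label{eq:eleven}
N\big(\Rave(T)-\gamma(d)\big)\ge\frac{M^2}{4\pi}\int_0^\infty(u^{11}-v^{11}-1)\ud\tau .
\end{equation}
We split this integral at $\tau=1$. Note that $Mq_\nu=\tau^{-1/2}\kappa_\nu(r)$ with $r=2t=M^2\tau/(2\pi)$.

If $1/4\le\tau\le1$, then $1/3\le r\le M^2/6$. Lemma~\ref{lem:bessel}(a) and (b) give
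$$v\ge\tau^{-1/2},\qquad u-v\ge2Mq_M\ge2e^{-1/36}\tau^{-1/2}e^{-\pi/\tau}.$$
We use $u^{11}-v^{11}\ge11v^{10}(u-v)+55v^9(u-v)^2$ and substitute $y=1/\tau$:
$$\int_0^1(u^{11}-v^{11})\ud\tau\ge22e^{-1/36}\int_1^4y^{7/2}e^{-\pi y}\ud y+220e^{-1/18}\int_1^4y^{7/2}e^{-2\pi y}\ud y .$$
For the first integral on the right, integrate by parts three times on $[1,\infty)$, and bound the tail using $y^{7/2}\le128e^{7(y-4)/8}$. The integral is at least
$$\frac{e^{-\pi}}\pi\Big(1+\frac7{2\pi}+\frac{35}{4\pi^2}+\frac{105}{8\pi^3}\Big)-\frac{128e^{-4\pi}}{\pi-7/8}>0.046 .$$
The second is at least $(e^{-2\pi}-e^{-8\pi})/(2\pi)>0.00029$. Therefore
\begin{equation}\label{eq:short}
\int_0^1(u^{11}-v^{11}-1)\ud\tau>21.39\cdot0.046+208\cdot0.00029-1>0.04 .
\end{equation}

For $\tau\ge1$, put $\varepsilon=\pi^2/M^2<1.1$ and
$$\sigma=\frac{\sin^2(\pi/M)}\varepsilon\le1-\frac\varepsilon3+\frac{2\varepsilon^2}{45}\le1-0.28\varepsilon\le e^{-0.28\varepsilon}.$$
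Lemma~\ref{lem:real} says that $u\ge1+2e^{-\pi\sigma\tau}$. Hence
\begin{align*}
\int_1^\infty(u^{11}-1)\ud\tau&\ge\sum_{k=1}^3\binom{11}k2^k\frac{e^{-\pi k\sigma}}{\pi k\sigma}
\ge\sum_{k=1}^3\binom{11}k2^k\frac{e^{-\pi k}}{\pi k}\,e^{0.28(\pi k+1)\varepsilon}\\
&\ge0.3\,e^{1.159\varepsilon}+(0.065+0.011)\,e^{2\varepsilon}\\
&\ge(0.3\,e^{-0.66}+0.076)\,e^{1.751\varepsilon}>0.23\,e^{1.751\varepsilon}.
\end{align*}
In this range $r\ge\pi/(2\varepsilon)$, so Lemma~\ref{lem:bessel}(c) gives $v\le\tau^{-1/2}e^{\varepsilon/(2\pi)}$ and
$$\int_1^\infty v^{11}\ud\tau\le\frac29\,e^{11\varepsilon/(2\pi)}<0.23\,e^{1.751\varepsilon}.$$
The range $\tau\ge1$ thus contributes a positive amount to~\eqref{eq:eleven}. Since $0.04/(4\pi)>1/400$, inequality~\eqref{eq:lower} follows from~\eqref{eq:short}.

We turn to the order of $\Delta=\Rave(T)-\gamma(d)$. Theorem~\ref{thm:growing} gives $\Delta\le C(\Phi+W)$, and also $\Delta\ge\Phi+W/2$ when $d$ exceeds an absolute constant. Consider one of the finitely many remaining $d\ge11$. In~\eqref{eq:heat}, use $\prod_ip_{M_i}\ge q^d+2\sum_iq_{M_i}q^{d-1}$ for $t\le M^2$ and $\prod_ip_{M_i}\ge1/N$ for $t\ge M^2$. This gives
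$$\Delta\ge W-\frac{M^2}N-(2d+1)\int_{M^2}^\infty q^d\ud t\ge W-C_dM^{2-d}.$$
By~\eqref{eq:lower} we have $M^{2-d}<400\Delta$, so $W\le C_d\Delta$. Theorem~\ref{thm:growing} then yields $\Phi\le\Delta+CW\le C_d\Delta$, as required.

Finally, let $3\le d\le10$. Theorem~1 of~\cite{FK}, taken at $s=1$ with equal sides, states that
$$\Rave(T_{M^d})=\gamma(d)+\big(\zeta_d(1)+o(1)\big)M^{2-d}\qquad\text{as }M\to\infty .$$
Here $\zeta_d$ is the meromorphic continuation of the spectral zeta function of $\R^d/\Z^d$. By~\cite[Section~5]{FK} and the functional equation of $\theta$,
\begin{align*}
4\pi\zeta_d(1)&=\int_0^\infty\big(\theta(\tau)^d-\tau^{-d/2}-1\big)\ud\tau\\
&=-\frac d{d-2}+\int_1^\infty\big(\theta(y)^d-1\big)\big(1+y^{d/2-2}\big)\ud y .
\end{align*}
The first integrand increases with $d$, because $\theta(\tau)\ge\max\{1,\tau^{-1/2}\}$. It is therefore enough to show that $\zeta_{10}(1)<0$.

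The function $\theta(y)^{10}$ is a power series in $e^{-\pi y}$ with nonnegative coefficients, beginning with $1+20e^{-\pi y}$. Since $\theta(1)^{10}<1.0865^{10}<2.3$ and $(1.3-20e^{-\pi})e^{2\pi}<240$, we have
$$\theta(y)^{10}-1\le20e^{-\pi y}+240e^{-2\pi y}\qquad(y\ge1).$$
Moreover,
$$\int_1^\infty e^{-\lambda y}(1+y^3)\ud y=\frac{e^{-\lambda}}\lambda\Big(2+\frac3\lambda+\frac6{\lambda^2}+\frac6{\lambda^3}\Big),$$
which is less than $0.0517$ for $\lambda=\pi$ and less than $0.00079$ for $\lambda=2\pi$. We conclude that $4\pi\zeta_{10}(1)<-1.25+1.034+0.19<0$.
\hfill$\square$

\section{Conclusion}\label{sec:concl}

For large toroidal grids with $d\ge2$ and sides of length at least three, the average resistance is asymptotically the sum of a local term and an elementary term produced by the longest sides. In high dimension, its excess over the lattice value $\gamma(d)$ is accounted for by the latter term and by the walks that wind once around the torus. The excess is positive for every such grid precisely from dimension eleven on.

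For $3\le d\le10$, we have not determined which finite grids lie below $\gamma(d)$. For $d\ge11$, we do not know whether $\Rave(T_{M^d})$ always decreases with $M$. It would also be interesting to extend~\eqref{eq:main} to quotients of $\Z^d$ by arbitrary sublattices, where the heat kernel no longer factorizes.

\end{document}
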